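# Universal Patterns in Asymptotically Independent Spatio-Temporal Extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duration and evolution of spatio-temporal extreme events can be summarized by the cluster sizes and ordinal patterns of a risk functional. The existing limit theory rests on regular variation and degenerates under asymptotic independence. We develop the missing theory for a class of light-tailed functional time series. The class contains all nondegenerate sample-continuous Gaussian fields, however rough or spatially non-stationary, as well as non-Gaussian linear processes. For every Lipschitz homogeneous risk functional, we prove that cluster probabilities are hidden regularly varying. Given the limiting shape of the event, the excesses within a cluster are asymptotically independent and exponential, with rates given by Lagrange multipliers. Ordinal patterns therefore follow a Plackett–Luce law, or a mixture of such laws if several shapes compete. We also treat the affected area, the location of the event, and Gaussian scale mixtures. For separable Gaussian models with convex temporal correlation, the limit is explicit and is the same for all risk functionals and all spatial covariances.

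## 1 Introduction

A heat wave or a storm is a sequence of spatial fields, and its impact depends on how that sequence develops. Building on Oesting and Schnurr (2020), Oesting and Huser (2022) proposed to describe such events without a parametric model. They summarize each field $X_t$ by a risk functional $r(X_t)$, call a maximal run of exceedances of a threshold $u$ a cluster, and record ranks within clusters. This addresses four questions:

- (Q1) What is the duration of an event?
- (Q2) In which order do its strong and weak phases occur?
- (Q3) How does its spatial extent evolve?
- (Q4) How does its center move?

Their limits, like the point process limits of Forster and Oesting (2026), come from regular variation. Under asymptotic independence, the limiting cluster has size one and the formulas for patterns reduce to $0/0$. This excludes Gaussian fields and many other models in current use. Oesting and Huser identify this restriction as crucial and ask for an extension to hidden regular variation, in the sense of Ledford and Tawn (1997) and Resnick (2002).

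In this paper, we provide such an extension, and the answer is more rigid than under asymptotic dependence. Under a light-tail condition that does not involve $r$, each most likely shape of a cluster of size $\ell$ carries weights $\lambda_1,\dots,\lambda_\ell\ge0$. If these are positive and do not depend on the shape, the probability that the risks in the cluster have rank vector $\pi$ converges to

$$
\mathrm{PL}_\lambda(\pi)=\prod_{j=1}^{\ell}\frac{\lambda_{\pi^{-1}(j)}}{\lambda_{\pi^{-1}(j)}+\dots+\lambda_{\pi^{-1}(\ell)}}. \tag{1}
$$

This is the ranking model of Luce (1959) and Plackett (1975). It has $\ell-1$ free parameters, compared with $\ell!-1$ for an unrestricted pattern law. If the weights depend on the shape, mixtures of (1) arise.

Independent exponential excesses are known in finite dimensions. For Gaussian vectors, they follow from Savage (1962) and Hashorva and Hüsler (2003). Wadsworth and Tawn (2013) obtain them for general vectors by assuming a differentiable tail exponent and a local smoothness condition on the remaining factor of the joint tail. For the risks of random fields, the difficulty is to prove such smoothness.

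Results for fields have concentrated on particular functionals of Gaussian processes. High minima were studied by Adler et al. (2014) and Chakrabarty and Samorodnitsky (2018). Hashorva and Novikov (2026) obtained their exponential overshoot in general from log-concavity, which is not available for maxima or quantiles. Joint tails of two maxima were derived by Zhou and Xiao (2017) and Cheng and Xiao (2023), under local assumptions on the covariance. Such assumptions also underlie the theory of simultaneous excursions and their path functionals (Dębicki et al., 2026; Ievlev et al., 2026). We are not aware of a joint limit theorem for general risk functionals, even for Gaussian fields at two time points.

Our proof does not evaluate the joint tail. Instead, it compares the tail with itself after a small shift in the direction of the most likely event. Homogeneity determines how $r$ responds to this particular shift, so $r$ need not be smooth, convex or monotone.

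Section 2 introduces the class of processes. Section 3 establishes hidden regular variation and answers (Q1). Section 4 treats the behavior within clusters. Section 5 gives explicit answers to all four questions for Gaussian models, and Section 6 concludes. Proofs are collected in the Supplementary Material.

## 2 Light-tailed functional time series

Let $\{X_t\}_{t\in\mathbb Z}$ be a stationary time series in a separable Banach space $E$. We have in mind $\mathbb R^m$ for gridded data, $C(S)$ for a compact $S\subset\mathbb R^d$, and closed subspaces of $C^2(S)$. For finite $T\subset\mathbb Z$, we write $X_T=(X_t)_{t\in T}$ and equip $E^T$ with the maximum norm.

Our assumption replaces functional regular variation. It is a von Mises condition in function space, modeled on finite-dimensional conditions for light-tailed densities (Balkema and Embrechts, 2007; Nolde and Wadsworth, 2022). Fix $\beta>0$ and a function $v(u)\to\infty$, and put $a(u)=u/v(u)$.

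**Definition 2.1.** The series has *smooth light tails* if, for every finite $T$, we can write $X_T=L\xi$ as follows. The random element $\xi$ lies in a separable Banach space $B$, and $L:B\to E^T$ is bounded and linear. There are a linear subspace $D\subset B$, with $L(D)$ dense in $E^T$, and a function $I:B\to[0,\infty]$ satisfying (L1) and (L2).

**(L1)** The function $I$ has compact sublevel sets, is finite on $D$, vanishes only at $0$, and satisfies $I(cx)=c^\beta I(x)$ for $c>0$. For open $U$ and closed $F$,

$$
\liminf_{u\to\infty}\frac{\log\mathbb P(\xi/u\in U)}{v(u)}\ge-\inf_UI,\qquad
\limsup_{u\to\infty}\frac{\log\mathbb P(\xi/u\in F)}{v(u)}\le-\inf_FI .
$$

**(L2)** There are continuous functions $\Lambda_h$ on $B\setminus\{0\}$, linear in $h\in D$, such that $\frac{d}{d\varepsilon}I(x+\varepsilon h)|_{\varepsilon=0}=\Lambda_h(x)$ whenever $0<I(x)<\infty$. The law of $\xi-a(u)h$ has a density $J_{u,h}$ with respect to that of $\xi$, and

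$$
\log J_{u,h}(ux')\to-\Lambda_h(x)\qquad\text{as }u\to\infty,\ x'\to x\ne0 .
$$

**Proposition 2.2.** *The series has smooth light tails if one of the following holds for all finite $T$.*

*(a) $X_T$ is centered Gaussian with full support in $E^T$. Here $\beta=2$ and $v(u)=u^2$.*

*(b) $X_T=\sum_j\xi_je_j$, where the $e_j\in E^T$ have dense span and $\sum_j\|e_j\|<\infty$. The $\xi_j$ are i.i.d. with density $e^{-V}$, where $V$ is $C^1$ and $V'(z)\sim\pm\beta c_\pm|z|^{\beta-1}$ as $z\to\pm\infty$, with $\beta>1$ and $c_\pm>0$. Here $v(u)=u^\beta$.*

*(c) $E=\mathbb R^m$, and $\xi=X_T$ satisfies (L1) with a finite $I$ that is $C^1$ away from $0$. It has a density $e^{-V}$, with $V$ of class $C^1$ and $a(u)\nabla V(ux')\to\nabla I(x)$ as $u\to\infty$, $x'\to x\neq0$.*

For $E=C(S)$, full support in (a) means that no nonzero signed measure on $S\times T$ integrates the field to zero almost surely. It holds, for example, for every space-time stationary field with a spectral density. Case (b) includes functional autoregressions with Weibull-type innovations.

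## 3 Clusters of extremes under asymptotic independence

### 3.1 Risk functionals and most likely clusters

From now on, $X$ has smooth light tails. A *risk functional* is a map $r:E\to\mathbb R$ that is positive somewhere and, for some $K>0$, satisfies

$$
r(cf)=c\,r(f)\quad(c\ge0),\qquad |r(f)-r(g)|\le K\|f-g\| .
$$

Examples are the spatial maximum, minimum and mean, all spatial quantiles, $L^p$ norms with $p\geq1$, and their exposure-weighted versions.

Let $T_+\neq\emptyset$ and $T_-$ be disjoint subsets of a finite set $T$. Put $\sigma_t=\pm1$ on $T_\pm$ and $\sigma_t=0$ elsewhere, and consider

$$
A_u=\{r(X_t)>u\text{ for }t\in T_+,\quad r(X_t)\le u\text{ for }t\in T_-\}.
$$

With $T_+=\{1,\dots,\ell\}$, three choices are of interest:

- $T_-=\{0,\ell+1\}$ gives a cluster of size $\ell$;
- $T_-=\{0\}$ gives the beginning of a cluster of size at least $\ell$;
- $T_-=\emptyset$ gives a run of $\ell$ exceedances.

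Define

$$
F=\{x\in B:\ \sigma_t\{r((Lx)_t)-1\}\ge0\text{ for all }t\},\qquad
\kappa=\inf_FI,\qquad M=\{x\in F:I(x)=\kappa\}.
$$

For $x\in M$, we call $f=Lx$ a *most likely shape*. A time $t$ is *active* if $\sigma_t\ne0$ and $r(f_t)=1$. We write $\kappa_1$ for the value of $\kappa$ for a single exceedance.

**Proposition 3.1.**

*(i) We have $0<\kappa<\infty$ and $\log\mathbb P(A_u)\sim-\kappa v(u)$. The set $M$ is nonempty and compact. Given $A_u$, the distance from $\xi/u$ to $M$ tends to zero in probability.*

*(ii) For each $x\in M$, there is a unique continuous linear functional $\mu_x=(\mu_{x,t})_{t\in T}$ on $E^T$ with $\mu_x(Lh)=\Lambda_h(x)$ for $h\in D$. These functionals are uniformly bounded and weak-star continuous in $x$, and $\mu_{x,t}=0$ unless $t$ is active. The weights*

$$
\lambda_t(x)=\mu_{x,t}\big((Lx)_t\big)
$$

*are continuous on $M$ and satisfy $\sigma_t\lambda_t(x)\ge0$ and $\sum_t\lambda_t(x)=\beta\kappa$.*

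*(iii) The series $\{r(X_t)\}$ is asymptotically independent at every nonzero lag.*

The functional $\mu_x$ is a Lagrange multiplier. The weight $\lambda_t(x)$ is the marginal cost of raising the threshold at time $t$.

### 3.2 Hidden regular variation

By Proposition 3.1(i), every sequence of thresholds tending to infinity has a subsequence along which the law of $\xi/u$ given $A_u$ converges weakly to a probability measure $\nu$ on $M$. We call such a subsequence *convergent, with shape law $\nu$*.

For $y\in\mathbb R^T$ and $k\in E^T$, let $A_u(y,k)$ be the event $A_u$ with $X_t$ replaced by $X_t-a(u)k_t$ and the threshold at time $t$ replaced by $u+a(u)y_t$. The following ratio limit theorem is our main tool.

**Theorem 3.2.** *Along a convergent sequence with shape law $\nu$, for all $y\in\mathbb R^T$, $k\in E^T$ and bounded continuous $\varphi:B\to\mathbb R$,*

$$
\frac{\mathbb E[\varphi(\xi/u);A_u(y,k)]}{\mathbb P(A_u)}\longrightarrow
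\int_M\varphi(x)\exp\Big\{-\sum_{t\in T}\lambda_t(x)y_t-\mu_x(k)\Big\}\,\nu(dx).
$$

The term $\mu_x(k)$ describes how a small drift, such as a warming trend, changes the frequency of clusters. The sum of the weights does not depend on $x$, so durations can be treated without passing to subsequences. Let $b(z)$ be the $(1-1/z)$-quantile of $r(X_0)$.

**Corollary 3.3.** *The function $z\mapsto\mathbb P(A_{b(z)})$ is regularly varying with index $-\kappa/\kappa_1$. If $\lambda$ is constant on $M$, then for all $c_t>0$, as $z\to\infty$,*

$$
\frac{\mathbb P\big(r(X_t)>b(c_tz),\,t\in T_+;\ r(X_t)\le b(c_tz),\,t\in T_-\big)}{\mathbb P(A_{b(z)})}
\longrightarrow\prod_{t\in T}c_t^{-\lambda_t/(\beta\kappa_1)} .
$$

This answers (Q1). By Proposition 3.1(iii), a cluster above $b(z)$ starts at a given time with probability asymptotic to $1/z$. Hence, if $\kappa_\ell$ is the value of $\kappa$ for clusters of size $\ell$, the probability that a cluster above $b(z)$ has size $\ell$ is regularly varying in $z$ with index $1-\kappa_\ell/\kappa_1$.

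## 4 Within-cluster behavior

### 4.1 Limit laws for risk functionals

Let $T_+=\{1,\dots,\ell\}$, and let $\Pi$ be the rank vector of $(r(X_1),\dots,r(X_\ell))$, with rank $1$ for the smallest value. Throughout, $\mathcal E_1,\dots,\mathcal E_\ell$ are independent standard exponential variables, and $\mathcal E_t/0=\infty$.

**Theorem 4.1.** *Along a convergent sequence with shape law $\nu$, conditionally on $A_u$,*

$$
\left(\frac\xi u,\ \Big(\frac{r(X_t)-u}{a(u)}\Big)_{t=1}^\ell\right)
\xrightarrow{d}
\left(\xi^*,\ \Big(\frac{\mathcal E_t}{\lambda_t(\xi^*)}\Big)_{t=1}^\ell\right)
\quad\text{in }B\times[0,\infty]^\ell,
$$

*where $\xi^*\sim\nu$ is independent of $(\mathcal E_t)$. In particular:*

*(i) If $\lambda_1,\dots,\lambda_\ell$ are positive on $M$, then $\mathbb P(\Pi=\pi\mid A_u)\to\int_M\mathrm{PL}_{\lambda(x)}(\pi)\,\nu(dx)$.*

*(ii) If $\lambda$ is constant on $M$, the rescaled excesses converge as $u\to\infty$, without subsequences. The times in $T_+$ with positive weight take the lowest ranks with probability tending to one, and their relative order has the Plackett–Luce limit with these weights.*

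Under (1), the normalized weight $\lambda_t/(\lambda_1+\dots+\lambda_\ell)$ is the probability that the cluster is weakest at time $t$. The position of the minimum thus determines the entire pattern law, and the remaining pattern frequencies provide a check of the model.

The next result says when subsequences can be avoided. Let $\kappa(z)$ be defined as $\kappa$, with the level $1$ at time $t$ replaced by $z_t$.

**Proposition 4.2.**

*(a) If $\kappa(z)$ has partial derivatives at $z=\mathbf 1$, then $\lambda(x)=\nabla\kappa(\mathbf 1)$ for all $x\in M$.*

*(b) In cases (a) and (b) of Proposition 2.2, $M$ is a single point if $r$ is concave and $T_-=\emptyset$.*

*(c) Let $X$ be Gaussian as in Proposition 2.2(a), with $E=\mathbb R^m$, and let $r$ be semialgebraic. Then $\mathbb P(X_T/u\in\mathcal B\mid A_u)$ converges for every semialgebraic set $\mathcal B\subset E^T$.*

Part (a) and Theorem 3.2 show that, for our class, differentiability of the exponent already implies the additional smoothness condition (3.2) of Wadsworth and Tawn (2013). Part (c) covers the maximum, minimum, mean and quantiles on any grid. For these functionals, the patterns of intensity, area and centroid always have limits.

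**Example 4.3 (mixtures are necessary).** Let $r$ be the maximum over two sites carrying independent unit-variance Gaussian series. The first is AR(1) with correlation $1/2$. The second is AR(2) with correlation $2/5$ at lags one and two. Consider a run of length three.

Staying at either site gives $2\kappa=5/3$, with weights $(2/3,1/3,2/3)$ and $(5/9,5/9,5/9)$, respectively. Switching sites costs at least $7/3$ on this scale. By Savage (1962), both orthant probabilities are asymptotic to positive multiples of $u^{-3}e^{-5u^2/6}$, so the limit is a proper mixture.

Under a Plackett–Luce law with symmetric weights, if the middle time is lowest with probability $p$, then it is highest with probability $(1-p)^2/(1+p)$. This function is strictly convex. The mixture, which is symmetric under time reversal, is therefore not of the form (1).

### 4.2 Limit laws for spatial extent and location

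Let $S$ be the closure of a bounded smooth domain in $\mathbb R^d$, or a flat torus. Write $\omega_d$ for the volume of the unit ball.

**Proposition 4.4.** *Let $E$ be a closed subspace of $C^2(S)$, and let $r$ be the spatial maximum. Suppose that, for all $x\in M$ and $t\in T_+$, we have $\lambda_t(x)>0$ and $(Lx)_t$ has a unique maximizer $s_t(x)$, which is interior and has negative definite Hessian $-H_t(x)$. Then, jointly with the convergence in Theorem 4.1, the centroid of $\{s:X_t(s)>u\}$ converges to $s_t(\xi^*)$, and*

$$
v(u)^{d/2}\,|\{s:X_t(s)>u\}|\xrightarrow{d}
\omega_d\left(\frac{2\,\mathcal E_t}{\lambda_t(\xi^*)\{\det H_t(\xi^*)\}^{1/d}}\right)^{d/2}.
$$

*Given $\xi^*$, the limiting pattern of the affected areas is thus Plackett–Luce with weights $\lambda_t(\det H_t)^{1/d}$.*

### 4.3 Extension to transformed and mixed processes

The maximum, the minimum and quantiles commute with increasing continuous transformations. As in Oesting and Huser (2022, Section 3.3), the pattern laws for these functionals therefore carry over to other marginal scales, and in particular to Gaussian copula models.

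They also carry over to models with a latent random factor. These include the asymptotically independent scale mixtures of Huser et al. (2017) and, up to a critical duration, the model of Huser and Wadsworth (2019).

**Proposition 4.5.** *Let $G$ be as in Proposition 2.2(a), and suppose that its pattern law given $A_u$ converges to $p$.*

*(a) Let $X=RG$, where $R>0$ is independent of $G$ and is either bounded or satisfies $\mathbb P(R>cz)/\mathbb P(R>z)\to0$ for all $c>1$. Then the pattern law of $X$ converges to $p$.*

*(b) Let $G$ be a unit-variance field, $r$ the maximum, the minimum or a quantile, and $T_-\ne\emptyset$. Put*

$$
X_t=\delta\mathcal E+(1-\delta)\psi(G_t),\qquad \psi=-\log(1-\Phi),
$$

*where $0<\delta<1$, $\Phi$ is the standard normal distribution function, and $\mathcal E$ is standard exponential and independent of $G$. Let $\kappa$ refer to $G$.*

*If $2\kappa<(1-\delta)/\delta$, the pattern law of $X$ converges to $p$. If $2\kappa>(1-\delta)/\delta$, it converges to the average of the pattern laws of $G$ at the finite thresholds $\psi^{-1}(z)$. The average is taken with density proportional to $e^{(1-\delta)z/\delta}\,\mathbb P(G\in A_{\psi^{-1}(z)})$ on $z>0$.*

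In the models of the next section, $\kappa$ increases with $\ell$. In (b), short clusters can therefore follow the Plackett–Luce law, while long clusters of the same process are driven by the latent factor.

## 5 Application to Gaussian space-time models

Let $\rho$ be positive, strictly decreasing and strictly convex on $\{0,1,2,\dots\}$, with $\rho(0)=1$. Examples are powered exponential and generalized Cauchy correlations with exponent at most one. By Pólya's criterion, $\Sigma=(\rho(|i-j|))_{i,j=1}^\ell$ is positive definite. Put

$$
w=\Sigma^{-1}\mathbf 1,\qquad W=\mathrm{diag}(w).
$$

In this section, $X$ is centered Gaussian, and $A_u$ is any of the three events listed in Section 3.1.

**Theorem 5.1.** *All $w_t$ are positive. In both of the following cases,*

$$
\kappa=\kappa_1\sum_{t=1}^\ell w_t,\qquad
\lambda_t=2\kappa_1w_t\quad(1\le t\le\ell),\qquad
\lim_{u\to\infty}\mathbb P(\Pi=\pi\mid A_u)=\mathrm{PL}_w(\pi).
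$$

*(a) The covariance is separable, with temporal correlation $\rho$, and $X_0$ has full support in $E$. The risk functional is arbitrary.*

*(b) $E=C(S)$, $r$ is the maximum, and Proposition 2.2(a) applies. We have $\mathrm{Cov}\{X_{t+h}(s),X_t(s')\}=\gamma_h(s-s')$, where $\gamma_h(s)\le\rho(|h|)$ with equality exactly at $s=h\theta$, for some $\theta\in\mathbb R^d$. The domain contains $\ell$ points of the form $s+t\theta$, $1\le t\le\ell$.*

*In case (b), the displacement of the peak between consecutive times of $T_+$ converges in probability to $\theta$.*

Case (b) includes the nonseparable covariances of Gneiting (2002) with strictly convex temporal margin, and their advected versions.

Without advection, the movement of the event is only visible on a finer scale. For smooth separable fields, we can identify this scale and answer (Q2)–(Q4) jointly.

**Theorem 5.2.** *Let $S$ be a flat torus, let $r$ be the maximum, and let $X$ have $C^3$ paths and covariance $\rho(|t-t'|)\gamma(s-s')$. Assume that $\gamma(0)=1>\gamma(s)$ for $s\ne0$, and that $\Gamma=-\nabla^2\gamma(0)$ is positive definite. Let $c_t$ be either the peak location or the centroid of the exceedance region, computed in a local chart. Given $A_u$,*

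$$
\Big(u\{r(X_t)-u\},\ u^d|\{X_t>u\}|,\ u(c_t-c_1)\Big)_{t=1}^\ell
\xrightarrow{d}
\Big(\frac{\mathcal E_t}{w_t},\ \frac{\omega_d(2\mathcal E_t/w_t)^{d/2}}{\sqrt{\det\Gamma}},\ \zeta_t\Big)_{t=1}^\ell .
$$

*Here $\zeta_1=0$, and $(\zeta_2,\dots,\zeta_\ell)$ is independent of $(\mathcal E_t)$ with density proportional to $e^{-q(\zeta)/2}$, where*

$$
q(\zeta)=\sum_{i,j=1}^\ell(\Sigma^{-1}-W)_{ij}\,\zeta_i^\top\Gamma\zeta_j .
$$

**Example 5.3.** For $\rho(h)=\varrho^h$ and $\ell\ge2$,

$$
w=\frac{(1,1-\varrho,\dots,1-\varrho,1)}{1+\varrho},\qquad
\frac{\kappa_\ell}{\kappa_1}=1+(\ell-1)\frac{1-\varrho}{1+\varrho}.
$$

In Theorem 5.2, the center then performs a random walk with $N(0,\varrho^{-1}(1-\varrho^2)\Gamma^{-1})$ steps. For $\ell=3$, the limiting probabilities of the intensity patterns are as follows.

| Patterns | Probability of each |
|---|---|
| $(1,3,2)$, $(2,3,1)$ | $1/\{(2-\varrho)(3-\varrho)\}$ |
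| $(1,2,3)$, $(3,2,1)$ | $(1-\varrho)/\{(2-\varrho)(3-\varrho)\}$ |
| $(2,1,3)$, $(3,1,2)$ | $(1-\varrho)/\{2(3-\varrho)\}$ |

This bears on the Red Sea analysis of Oesting and Huser (2022). They found similar pattern laws for the maximum and the median, with V-shapes least frequent and inverted V-shapes jointly most frequent. Both features occur in this asymptotically independent model, so neither is evidence of asymptotic dependence by itself.

They also found an initial increase in 60–70% of the clusters of size at least two, whereas Theorem 5.1 gives the limit $1/2$. If this excess persisted at higher thresholds, it would rule out all models covered by that theorem.

## 6 Conclusion

For a broad class of asymptotically independent processes, the extremal behavior of clusters is governed by one variational problem. Its value gives the exponent of hidden regular variation, its minimizers give the shape of the event, and its multipliers give the law of the ordinal pattern.

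Several questions remain open:

- We require Lipschitz risk functionals, whereas continuity suffices under regular variation.
- On a continuous domain with competing shapes of different weights, we describe the subsequential limits but do not prove that they coincide.
- Theorem 4.1 does not order two times that have zero weight and the same limiting risk.
- Inverted max-stable processes are not covered.
- We give no rates of convergence. For Gaussian models, convergence should be expected to be slow in terms of the return period.

## Supplementary Material

### Proof of Proposition 2.2

(a) Take $B=E^T$ and let $L$ be the identity. Let $Q:B^*\to B$ be the covariance operator, and put $D=Q(B^*)$. We use the following standard facts (Bogachev, 1998).

- The support is the closure of $D$.
- (L1) holds with $I=\frac12\|\cdot\|_H^2$, where $H$ is the Cameron–Martin space.
- For $h=Qm$, we have $\langle x,h\rangle_H=m(x)$ for $x\in H$.
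- The Cameron–Martin formula gives $\log J_{u,h}(z)=-m(z)/u-m(Qm)/(2u^2)$.

Full support makes $Q$ injective, and (L2) follows with $\Lambda_{Qm}(x)=m(x)$.

(b) Discard any zero $e_j$. Let $B$ be the sequence space with norm $\sum_j\|e_j\||x_j|$, let $Lx=\sum_jx_je_j$, and let $D$ consist of the finitely supported sequences. Put $I(x)=\sum_ji(x_j)$, where $i(z)=c_\pm|z|^\beta$ for $\pm z\ge0$.

Laplace's method gives the large deviation principle for finitely many coordinates. The Dawson–Gärtner theorem extends it to $\mathbb R^{\mathbb N}$. The coordinates are uniformly bounded on sublevel sets of $I$, so the truncation maps into $B$ converge to the identity uniformly on these sets.

Put $\eta_N=\sum_{j>N}\|e_j\|$ and take $0<\vartheta<\min c_\pm$. Jensen's and Markov's inequalities give

$$
\mathbb P\Big(\sum_{j>N}\|e_j\||\xi_j|>\varepsilon u\Big)\le\mathbb E\big(e^{\vartheta|\xi_1|^\beta}\big)\,e^{-\vartheta(\varepsilon u/\eta_N)^\beta}.
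$$

The truncations are therefore exponentially good approximations, and (L1) follows from the extended contraction principle (Dembo and Zeitouni, 1998, Theorem 4.2.23).

Finally, $\log J_{u,h}(z)=-\sum_j\{V(z_j+a(u)h_j)-V(z_j)\}$ is a finite sum. We have $u^{1-\beta}V'(uz')\to i'(z)$ as $u\to\infty$ and $z'\to z$, including at $z=0$. The mean value theorem gives (L2) with $\Lambda_h(x)=\sum_jh_ji'(x_j)$.

(c) Take $D=B=E^T$ and apply the mean value theorem to $\log J_{u,h}(z)=V(z)-V(z+a(u)h)$. ∎

### Proof of Proposition 3.1

We repeatedly use the following inequality. For $f,g,k\in E$, $c\in\mathbb R$ and $\varepsilon>0$ with $1+c\varepsilon>0$,

$$
|r(g+\varepsilon k)-r(g)-\varepsilon c\,r(f)|\le\varepsilon K\big(\|k-cf\|+2|c|\,\|g-f\|\big). \tag{2}
$$

To see this, compare $r(g+\varepsilon k)$ with $r((1+c\varepsilon)g)=r(g)+\varepsilon c\,r(g)$. The difference is at most $\varepsilon K\|k-cg\|$. Then replace $g$ by $f$ in $k-cg$ and in $c\,r(g)$.

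(i) Let $F^\circ$ be the open set on which all constraints at times in $T_+\cup T_-$ hold strictly. Since $r$ is positive somewhere and $L(D)$ is dense, $F^\circ$ meets $D$. The set $F$ is closed and does not contain $0$. Hence $0<\kappa<\infty$, and $M$ is nonempty and compact.

Fix $x\in M$ and put $f=Lx$. Call $k\in E^T$ *inward* if, for every active $t$, there is a $c_t$ with $K\|k_t-c_tf_t\|<\sigma_tc_t$. The inward directions form an open set. If $k$ is inward, (2) with $g=f_t$ shows that $f+\varepsilon k$ satisfies all constraints strictly for small $\varepsilon>0$.

Choose $e\in D$ with $K\|(Le)_t-\sigma_tf_t\|<1/2$ for all $t$. Taking $c_t=n\sigma_t$, we see that

$$
nLe+k\ \text{ is inward whenever }n>2K\|k\|. \tag{3}
$$

In particular, $x+\varepsilon e\in F^\circ$ for small $\varepsilon>0$, and $I(x+\varepsilon e)\to\kappa$. Since $\{\xi/u\in F^\circ\}\subset A_u\subset\{\xi/u\in F\}$, (L1) gives $\log\mathbb P(A_u)\sim-\kappa v(u)$.

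Now let $U\supset M$ be open, and let $F_\eta$ be $F$ with the right-hand sides of the constraints replaced by $-\eta$. Compactness of the sublevel sets implies that $\inf_{F_\eta\setminus U}I>\kappa$ for small $\eta>0$. For fixed $y$ and $k$ and large $u$, we have $A_u(y,k)\subset\{\xi/u\in F_\eta\}$. Therefore

$$
\mathbb P\big(A_u(y,k),\ \xi/u\notin U\big)=o(\mathbb P(A_u)). \tag{4}
$$

The case $y=0$, $k=0$ completes the proof of (i).

(ii) For $\tau\in\mathbb R$ and $h\in D$, the function

$$
\varepsilon\mapsto I(x+\varepsilon(\tau x+h))=(1+\tau\varepsilon)^\beta I\Big(x+\frac{\varepsilon h}{1+\tau\varepsilon}\Big)
$$

has derivative $\Delta(\tau,h)=\tau\beta\kappa+\Lambda_h(x)$ at zero. By minimality of $x$, we have $\Delta(\tau,h)\ge0$ whenever $\tau f+Lh$ is inward. Applying this to $\pm(\tau,h)+(0,ne)$ and using (3) gives

$$
|\Delta(\tau,h)|\le2K\Lambda_e(x)\,\|\tau f+Lh\| .
$$

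Thus $\tau f+Lh\mapsto\Delta(\tau,h)$ is well defined and extends to a continuous linear functional $\mu_x$ on $E^T$. It satisfies $\|\mu_x\|\le2K\Lambda_e(x)$ and $\sum_t\lambda_t(x)=\mu_x(f)=\beta\kappa$. It is unique because $L(D)$ is dense.

By density, $\mu_x$ is nonnegative on all inward directions. These include every $k$ with $k_t=c_tf_t$ and $\sigma_tc_t>0$ at the active times, and arbitrary $k_t$ at the other times. It follows that $\mu_{x,t}=0$ at inactive times and that $\sigma_t\lambda_t(x)\ge0$.

The same $e$ can be used for all points of $M$ near $x$. Continuity of $\Lambda_e$ and compactness of $M$ then give $\sup_M\|\mu_x\|<\infty$. Since $x\mapsto\mu_x(Lh)$ is continuous for $h\in D$, the map $(x,k)\mapsto\mu_x(k)$ is continuous on $M\times E^T$. Hence so are the weights.

(iii) Take $T=\{0,t\}$. By (i) and stationarity, the problems with $T_+=\{0\}$ and $T_+=\{t\}$ both have value $\kappa_1$. Suppose that the problem with $T_+=T$ had the same value. Its minimizer would then solve both single-time problems. By (ii), its multiplier would vanish at both times, although the weights sum to $\beta\kappa_1>0$. The joint exceedance therefore has $\kappa>\kappa_1$, and the claim follows from (i). ∎

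### Proof of Theorem 3.2

Write $a=a(u)$ and $v=v(u)$. We regard $A_u$ and $A_u(y,k)$ as subsets of $B$. Fix $x\in M$ and $\delta>0$, and put $f=Lx$.

*Step 1: two shifts.* Choose $h^+,h^-\in D$ such that

$$
K\big\|(Lh^\pm)_t-k_t-(y_t\pm\delta\sigma_t)f_t\big\|<\delta/2,\qquad t\in T. \tag{5}
$$

Let $U$ be a small open ball centered at $x$, and let $z/u\in U$. For an active $t$, apply (2) with $g=(Lz)_t/u$, direction $(Lh^\pm)_t-k_t$, $c=y_t\pm\delta\sigma_t$ and $\varepsilon=1/v$. If $U$ is small enough and $u$ is large, we obtain

$$
\Big|r\big((L(z+ah^\pm))_t-ak_t\big)-r((Lz)_t)-a(y_t\pm\delta\sigma_t)\Big|<a\delta .
$$

Thus the margin by which $z$ satisfies the constraint of $A_u$ at time $t$ lies strictly between the margins by which $z+ah^-$ and $z+ah^+$ satisfy that of $A_u(y,k)$. At inactive constrained times, all three constraints hold if $U$ is small and $u$ is large. Hence, for $z/u\in U$,

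$$
z+ah^-\in A_u(y,k)\ \Longrightarrow\ z\in A_u\ \Longrightarrow\ z+ah^+\in A_u(y,k). \tag{6}
$$

*Step 2: change of measure.* By (L2), after shrinking $U$, we have $|\log J_{u,h^\pm}(z)+\Lambda_{h^\pm}(x)|<\delta$ for $z/u\in U$ and large $u$. Let $\varphi\ge0$ be measurable and vanish outside $U$. By the definition of $J_{u,h}$,

$$
\mathbb E[\varphi(\xi/u-h/v);A_u(y,k)]=\mathbb E\big[\varphi(\xi/u)\,\mathbb 1\{\xi+ah\in A_u(y,k)\}\,J_{u,h}(\xi)\big].
$$

Together with (6), this yields

$$
\mathbb E[\varphi(\xi/u-h^-/v);A_u(y,k)]\le e^{-\Lambda_{h^-}(x)+\delta}\,\mathbb E[\varphi(\xi/u);A_u], \tag{7}
$$

$$
\mathbb E[\varphi(\xi/u-h^+/v);A_u(y,k)]\ge e^{-\Lambda_{h^+}(x)-\delta}\,\mathbb E[\varphi(\xi/u);A_u]. \tag{8}
$$

*Step 3: passage to the limit.* Define the finite measures

$$
\nu'_u=\mathbb P(\xi/u\in\cdot\,,\ A_u(y,k))/\mathbb P(A_u).
$$

Inequality (7) with $\varphi=\mathbb 1_U$ shows that the mass they give to the concentric ball of half the radius stays bounded. Finitely many such balls cover $M$. By (4), the total masses are therefore bounded, and the mass outside any neighborhood of $M$ tends to zero. Since $M$ is compact, every subsequence has a further subsequence along which $\nu'_u$ converges weakly to a finite measure $\nu'$ on $M$.

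Apply (7) and (8) to bounded Lipschitz $\varphi$. Since $h^\pm/v\to0$, we obtain the following inequalities between measures on $U$:

$$
e^{-\Lambda_{h^+}(x)-\delta}\,\nu\le\nu'\le e^{-\Lambda_{h^-}(x)+\delta}\,\nu .
$$

Put $\chi(x)=\sum_t\lambda_t(x)y_t+\mu_x(k)$. By (5) and Proposition 3.1(ii), $|\Lambda_{h^\pm}(x)-\chi(x)|\le C\delta$, where $C$ depends on neither $x$ nor $\delta$. Shrink $U$ so that the continuous function $\chi$ varies by less than $\delta$ on $U\cap M$. A finite cover then gives

$$
e^{-(C+2)\delta}e^{-\chi}\,\nu\le\nu'\le e^{(C+2)\delta}e^{-\chi}\,\nu\qquad\text{on }M .
$$

Letting $\delta\to0$ shows that $\nu'=e^{-\chi}\nu$. This identifies every subsequential limit. ∎

### Proof of Corollary 3.3

The event $A_u(y,0)$ decreases in each $\sigma_ty_t$, and the limit in Theorem 3.2 is continuous in $y$. The convergence with $\varphi=1$ is therefore locally uniform in $y$. If all $y_t$ equal $y_0$, the limit is $e^{-\beta\kappa y_0}$ for every shape law, so it holds as $u\to\infty$.

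In particular, $\bar F(u)=\mathbb P(r(X_0)>u)$ satisfies $\bar F(u+a(u)y_0)/\bar F(u)\to e^{-\beta\kappa_1y_0}$. Monotone inversion gives

$$
z\bar F(b(z))\to1,\qquad \frac{b(cz)-b(z)}{a(b(z))}\to\frac{\log c}{\beta\kappa_1}.
$$

Both claims follow on taking $u=b(z)$ and $y_t=\{b(c_tz)-u\}/a(u)$. ∎

### Proof of Theorem 4.1

Take $y_t\ge0$ on $T_+$ and $y_t=0$ elsewhere. Then $A_u(y,0)$ is the part of $A_u$ on which the rescaled excess exceeds $y_t$ at every $t\in T_+$. Theorem 3.2 shows that, given $\xi^*=x$, the limiting joint survival function is $\prod_te^{-\lambda_t(x)y_t}$. Since $[0,\infty]^\ell$ is compact, this proves the joint convergence.

Independent exponential variables with positive rates have no ties. The smallest has index $t$ with probability proportional to $\lambda_t$. By lack of memory, the same rule applies to those that remain, which gives (1). Statements (i) and (ii) follow by the continuous mapping theorem. ∎

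### Proof of Proposition 4.2

(a) Let $x\in M$, $y\in\mathbb R^T$ and $\delta>0$, and choose $h^+$ as in (5) with $k=0$. By (2), $x+\varepsilon h^+$ is feasible for the levels $\mathbf 1+\varepsilon y$ when $\varepsilon>0$ is small. Letting $\varepsilon\to0$ and then $\delta\to0$ gives

$$
\limsup_{\varepsilon\downarrow0}\frac{\kappa(\mathbf 1+\varepsilon y)-\kappa}{\varepsilon}\le\sum_t\lambda_t(x)y_t .
$$

Taking for $y$ a coordinate vector and its negative proves the claim.

(b) The set $F$ is convex, and $I$ is strictly convex where it is finite.

(c) Write $A_u=\{X_T/u\in\mathcal A\}$. We may assume that $\mathcal B\subset\mathcal A$. Let $V_{\mathcal B}(z)$ be the volume of $\mathcal B\cap\{I\le z\}$. By Fubini's theorem,

$$
\mathbb P(X_T/u\in\mathcal B\mid A_u)=\frac{\int_\kappa^\infty e^{-u^2z}V_{\mathcal B}(z)\,dz}{\int_\kappa^\infty e^{-u^2z}V_{\mathcal A}(z)\,dz}.
$$

The volume of a globally subanalytic family of sets is a polynomial in globally subanalytic functions of the parameter and their logarithms (Comte et al., 2000). Hence $V_{\mathcal B}/V_{\mathcal A}$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller, 1994). A bounded definable function of one variable has one-sided limits, so this ratio converges as $z\downarrow\kappa$.

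The function $V_{\mathcal A}$ grows at most polynomially. It is positive for $z>\kappa$ because $\inf_{F^\circ}I=\kappa$. The probability measures proportional to $e^{-u^2z}V_{\mathcal A}(z)\,dz$ therefore concentrate at $\kappa$, and the claim follows. ∎

### Proof of Proposition 4.4

We use the classical ellipsoidal approximation of a high excursion (Adler, 1981). Suppose that $g_n\to(Lx)_t$ in $C^2(S)$, that $v_n\to\infty$, and that $v_n(\max g_n-1)\to y\in(0,\infty)$. The maximizers $s_n$ of $g_n$ converge to $s_t(x)$.

Fix $\varepsilon>0$. By Taylor's formula, the set $\sqrt{v_n}\,(\{g_n>1\}-s_n)$ eventually lies between the $(1-\varepsilon)$- and $(1+\varepsilon)$-multiples of the ellipsoid

$$
\{z:z^\top H_t(x)z<2y\}.
$$

Its volume thus converges to $\omega_d(2y)^{d/2}/\sqrt{\det H_t(x)}$, and its centroid converges to zero. The result follows from Theorem 4.1 and Skorokhod's representation. ∎

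### Proof of Proposition 4.5

(a) Given $R$, the event for $X$ is the event for $G$ at threshold $u/R$, and the patterns agree. It suffices to show that $u/R\to\infty$ in conditional probability. This is clear if $R$ is bounded.

Otherwise, fix $n>0$. By full support, $\mathbb P(G\in A_z)\ge c_n>0$ for all $z\in[2n,3n]$. Thus

$$
\mathbb P(u/R\le n\mid X\in A_u)\le\frac{\mathbb P(R\ge u/n)}{c_n\,\mathbb P\{u/(3n)<R\le u/(2n)\}}\longrightarrow0 .
$$

(b) Put $Z=(u-\delta\mathcal E)/(1-\delta)$. The event for $X$ is empty if $Z\le0$. Otherwise, it is the event for $G$ at threshold $\psi^{-1}(Z)$, with the same pattern. Conditionally on the event, $Z$ has density proportional to

$$
e^{(1-\delta)z/\delta}\,\mathbb P(G\in A_{\psi^{-1}(z)}),\qquad0<z<u/(1-\delta).
$$

By Proposition 3.1(i), the second factor is $e^{-2\kappa z+o(z)}$. If $2\kappa<(1-\delta)/\delta$, the integral over $(0,\infty)$ diverges, so $Z\to\infty$ in conditional probability. Under the reverse inequality, the integral is finite and the conditional law of $Z$ converges in total variation. ∎

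### Proof of Theorem 5.1

*The weights.* Let $w$ temporarily denote the minimizer of $\frac12w^\top\Sigma w-\mathbf 1^\top w$ over $w\ge0$. Put $\Psi(t)=\sum_i\rho(|t-i|)w_i$ for $t\in\mathbb Z$. Then $\Psi\ge1$ on $\{1,\dots,\ell\}$, with equality on the support of $w$, which is nonempty.

At every $t$ outside this support, $\Psi(t-1)+\Psi(t+1)>2\Psi(t)$. Hence $\Psi<1$ in any gap of the support. Since $\rho$ decreases strictly, we also have $\Psi<1$ outside the convex hull of the support. The support must therefore be all of $\{1,\dots,\ell\}$. This shows that $w=\Sigma^{-1}\mathbf 1>0$, and that $0<\Psi(t)<1$ for $t\notin T_+$.

The matrix $\Sigma W$ is stochastic with positive entries, and it is similar to $W^{1/2}\Sigma W^{1/2}$. By the Perron–Frobenius theorem,

$$
\Sigma^{-1}-W\ \text{ is positive semidefinite, with kernel spanned by }\mathbf 1. \tag{9}
$$

By the proof of Proposition 2.2(a), the multiplier at $f\in M$ is the unique solution of $f=Q\mu$.

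(a) Let $H_0$ be the Cameron–Martin space of $X_0$. Any feasible $f$ with $I(f)<\infty$ satisfies, by (9),

$$
2I(f)\ge\sum_{i,j=1}^\ell(\Sigma^{-1})_{ij}\langle f_i,f_j\rangle_{H_0}\ge\sum_{i=1}^\ell w_i\|f_i\|_{H_0}^2\ge2\kappa_1\sum_{i=1}^\ell w_i .
$$

Equality in the last two steps holds exactly when $f_1=\dots=f_\ell=g$, where $g$ is a most likely shape for a single exceedance. Equality in the first step then requires the regression extension $f_t=\Psi(t)g$. This extension satisfies the constraints on $T_-$ strictly, and so we have found $M$.

Let $m$ be the multiplier of $g$, so that $m(g)=2\kappa_1$. Then $f=Q\mu$ with $\mu_t=w_tm$ on $T_+$ and $\mu_t=0$ elsewhere. Hence $\lambda_t=2\kappa_1w_t$, and Theorem 4.1 applies.

(b) Let $f$ be feasible with $I(f)<\infty$, and let $s_t$ maximize $f_t$. Put $m=\sum_{t=1}^\ell w_t\delta_{(s_t,t)}$. Then

$$
\sum_tw_t\le m(f)\le\|f\|_H\sqrt{m(Qm)},\qquad
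m(Qm)=\sum_{i,j}w_iw_j\gamma_{i-j}(s_i-s_j)\le\sum_tw_t .
$$

Thus $2I(f)\ge\sum_tw_t$, with equality exactly when $s_t=s_1+(t-1)\theta$ and $f=Qm$. Such an $f$ satisfies $f_t\le\Psi(t)$ for all $t$. For $t\in T_+$, it attains the value $1$ only at $s_t$. It is therefore feasible, and these functions form $M$.

We obtain $\lambda_t=w_t$, and the case $\ell=1$ gives $\kappa_1=1/2$. The convergence of the displacements follows from Proposition 3.1(i) and the uniqueness of the peaks. ∎

### Proof of Theorem 5.2

Let $E$ be the support of $X_0$ in $C^2(S)$. By the proof of Theorem 5.1, the most likely shapes have $f_t=\gamma(\cdot-s)$ for all $t\in T_+$, for some $s\in S$. Their weights are $\lambda_t=w_t$, and they satisfy the constraints on $T_-$ strictly. These constraints thus hold with probability tending to one given a run, so we may take $T=T_+$.

The proof of Proposition 4.4 gives the areas in terms of the excesses. It also shows that centroid and peak differ by $o_{\mathbb P}(1/u)$. It remains to find the joint limit of the peak locations and heights.

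Choose a bounded open neighborhood $U$ of $M$ so small that, for $g\in U$, each $g_t$ has at most one critical point with value above $1$. Any such point is then the maximizer of $g_t$.

For every $s=(s_1,\dots,s_\ell)\in S^\ell$, the vector $(X_t(s_t),\nabla X_t(s_t))_t$ is nondegenerate, because $\Sigma$ and $\Gamma$ are positive definite. Denote its density by $p_s$. We apply the weighted Rice formula (Azaïs and Wschebor, 2009, Theorem 6.4 and Proposition 6.5) to the $C^2$ field $Z(s)=(\nabla X_t(s_t))_t$. It states that the expected weighted number of zeros of $Z$ equals

$$
\int p_{Z(s)}(0)\,\mathbb E\big[\text{weight}\times|\det Z'(s)|\ \big|\ Z(s)=0\big]\,ds .
$$

The formula extends from bounded continuous weights to indicators of open sets by monotone convergence. On $A_u\cap\{X_T/u\in U\}$, the peak locations $s$ and heights $z$ therefore have the sub-probability density

$$
p_s(z,0)\ \mathbb E\Big[\mathbb 1\{X_T/u\in U\}\prod_t|\det\nabla^2X_t(s_t)|\ \Big|\ X_t(s_t)=z_t,\ \nabla X_t(s_t)=0\text{ for all }t\Big] \tag{10}
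$$

for $z_1,\dots,z_\ell>u$.

Substitute $z_t=u+y_t/u$ and $s_t=s_1+\zeta_t/u$. Under the conditioning in (10), $X_T$ is its regression mean plus a residual that is stochastically bounded, uniformly in $s$. For fixed $y$ and $\zeta$, the mean divided by $u$ converges in $C^2$ to $(\gamma(\cdot-s_1))_t\in M$. The expectation in (10), divided by $u^{d\ell}$, thus converges to $(\det\Gamma)^\ell$. It is uniformly bounded because $U$ is bounded.

Next, $p_s(z,0)=c(s)\exp\{-z^\top\Sigma(s)^{-1}z/2\}$. Here $c$ is continuous, positive and invariant under common translations, and $\Sigma(s)$ is the conditional covariance matrix of the values given the gradients. Put $\eta_t=s_t-s_1$. As $\eta\to0$,

$$
\begin{aligned}
\mathrm{Cov}\{X_i(s_i),X_j(s_j)\}&=\Sigma_{ij}\{1-\tfrac12(\eta_i-\eta_j)^\top\Gamma(\eta_i-\eta_j)\}+o(|\eta|^2),\\
\mathrm{Cov}\{X_i(s_i),\nabla X_j(s_j)\}&=\Sigma_{ij}\Gamma(\eta_i-\eta_j)+o(|\eta|),\\
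\mathrm{Cov}\{\nabla X_i(s_i),\nabla X_j(s_j)\}&=\Sigma_{ij}\Gamma+o(1).
\end{aligned}
$$

Using $\Sigma w=\mathbf 1$, we find that $w^\top\{\Sigma-\Sigma(s)\}w=\eta^\top(N\otimes\Gamma)\eta+o(|\eta|^2)$, where

$$
N=(W-W\Sigma W)+(W\Sigma-\mathrm{Id})\,\Sigma^{-1}(\Sigma W-\mathrm{Id})=\Sigma^{-1}-W .
$$

Since $\Sigma-\Sigma(s)=O(|\eta|^2)$, it follows that

$$
\mathbf 1^\top\Sigma(s)^{-1}\mathbf 1=\mathbf 1^\top w+q(\eta)+o(|\eta|^2).
$$

After multiplication by a factor depending only on $u$, the density of $(s_1,\zeta,y)$ thus converges pointwise to $\exp\{-w^\top y-q(\zeta)/2\}$.

Fix a small $\varepsilon>0$ and any $R>0$, and consider the region where $|\zeta|\le\varepsilon u$ and $0<y_t\le R$ for all $t$. On this region, the rescaled density is bounded by $C_Re^{-q(\zeta)/4}$. By (9), this bound is integrable over $\{\zeta_1=0\}$, so dominated convergence applies.

Given $A_u$, Proposition 3.1(i) and Theorem 4.1 show that the probability of leaving this region or $U$ is at most $\sum_te^{-w_tR}+o(1)$. Letting $R\to\infty$ completes the proof. ∎
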